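# Tight Error Exponents for Optimal Arms Identification with Knapsacks

Claude

*Autonomous unpublished manuscript*

**Abstract**

In optimal arms identification with knapsacks (OAK), a learner seeks the support of the best distribution over $m$ arms, while $d$ resources limit both that distribution and the exploration. For horizon $T$ and knapsack $B=bT$, Li et al. (2023) stated the error bound $O(mdT\exp(-\alpha b^2B/(H\log m)))$, where $H$ is built from the vertex gaps of a linear program. We give a parameter-free algorithm with error probability
$$O\Big(md\log m\cdot\exp\Big(-cB\min\Big\{\frac1{\lambda H^\circ\log m},\ \sigma^2\Big\}\Big)\Big).$$
Here $H^\circ\le H$ involves only the neighbors of the optimal vertex, $\lambda=\mathrm{OPT}\cdot\max\{\mathrm{OPT},b\}\le1$, and $\sigma$ is the smallest relative slack of an inactive constraint. The factor $b^2$ and the prefactor $T$ both disappear. Our lower bounds match each of the two terms up to an absolute constant. They also show that no algorithm satisfies the earlier bound, which omits the slack.

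## 1. Introduction

In fixed-budget best arm identification, a learner samples a set of arms and is judged only on its final recommendation (Audibert et al., 2010). In bandits with knapsacks (BwK), each pull also consumes resources (Badanidiyuru et al., 2013). The best stationary policy is then a distribution over arms, found by a linear program. A seller with limited stock, for instance, may do best by alternating between two prices.

Li et al. (2023) combined these settings in the OAK problem, where the learner must name the support of the optimal distribution before a resource runs out. Their main result (Theorem 4.1) is the error bound
$$O\Big(mdT\exp\Big(-\frac{\alpha b^2B}{H\log m}\Big)\Big).\tag{1}$$
Tang et al. (2024) reported errors in its proof and analyzed a model in which exploration consumes no resources. To our knowledge, the correct error exponent for OAK has remained open.

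There are three difficulties. The cost of exploration is itself unknown. The optimal basis can be large and badly conditioned, although neither feature appears in $H$. Finally, a phased algorithm must reuse coarse estimates from early phases, and losing a constant factor at every reuse would cost a power of $m$.

### 1.1. Our contributions

First, we develop SpanOAK, which estimates rewards and consumptions uniformly over a subspace. Its cost is linear in the dimension for all resources at once.

Then we build FrameOAK on top of it (Theorem 4.1). Whenever $\sigma^2\ge1/(H\log m)$, its exponent is $\Omega(B/(H\log m))$, which exceeds that of (1) by a factor of order $b^{-2}$. The gain is of order $b^{-4}$ when $\mathrm{OPT}=O(b)$ and $\sigma$ is constant. Replacing $H$ by $H^\circ$ can gain a further factor nearly linear in $m$.

Last, we prove lower bounds matching the gap term (Theorem 4.2) and the slack term (Theorem 4.3). For arbitrarily small slack, we show that (1) holds without the factor $b^2$, at the price of a factor $\log m$ and an additive term polynomially small in $T$. Such an additive term is unavoidable (Corollary 5.1).

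These results are statistical. The constants are large, and one step of FrameOAK searches over subsets of variables, so we do not claim polynomial running time.

## 2. Problem Setup and Technical Preliminaries

For a vector $y$, we write $|y|$ for its coordinatewise absolute value. Logarithms are natural, and all constants hidden in $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

### 2.1. Problem setup

We use the model of Li et al. (2023). There are $m\ge2$ arms: a null arm and $n=m-1$ others, indexed by $[n]$. A pull of arm $i$ returns a reward in $[0,1]$ with mean $\mu_i$ and a consumption vector in $[0,1]^d$ with mean $C_{\cdot,i}$, independently of other pulls.

Each resource has knapsack $B=bT$, where $b\in(0,1]$. Resource 1 is time, and every pull uses exactly $b$ units of it. The null arm earns nothing and uses only time. Exploration ends after $T$ pulls or when a knapsack is exceeded, and the learner outputs a set $\mathcal O\subseteq[n]$.

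### 2.2. Linear relaxation

Let $A=C/b$, with rows $A_1,\dots,A_d$, and consider
$$\mathrm{OPT}=\max\{\mu^\top x:\ x\in\mathcal D\},\qquad \mathcal D=\{x\in\mathbb R^n:\ x\ge0,\ Ax\le\mathbf 1\}.\tag{2}$$
The null arm receives the remaining probability, so it is the slack variable of the time constraint. We keep the uniqueness and non-degeneracy assumption of Li et al. (2023).

**Assumption 2.1.** Program (2) has only one maximizer $x^*$, and exactly $n$ of its $n+d$ inequalities are tight at $x^*$.

In particular, $\mathrm{OPT}>0$. The target is $\mathcal X^*=\{i\in[n]:x_i^*>0\}$. The parameter-free version of our algorithm also determines the active constraints, and hence whether the null arm is used.

We measure allocations by $\|y\|=\max_jA_j|y|$. Scaling gives $\mu^\top|y|\le\mathrm{OPT}\,\|y\|$.

It is convenient to homogenize. Write $u=(x,t)\in\mathbb R^m$, with components $x(u)$ and $t(u)$, and let $o=(0,1)$. Define
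$$z(u)=(x,\ t\mathbf 1-Ax),\qquad \mathcal C=\{u:z(u)\ge0\},\qquad G(u)=t-\mu^\top x/\mathrm{OPT}.$$
The first $n$ coordinates of $z$ are *arm variables*, and the last $d$ are *slack variables*. On $\mathcal C$ we have $0\le G\le t$ and $\|x\|\le t$.

## 3. SpanOAK Algorithm and Complexity Measure

This section presents the sampling routine, the complexity measure, and the guarantee for the routine.

### 3.1. SpanOAK algorithm

The routine is given a scale $T_0$ and a norm $\|y\|_+=\max_l\omega_l^\top|y|$ defined by finitely many nonnegative vectors $\omega_l$. This norm stands in for the unknown $\|\cdot\|$. A *request* $(V,\rho)$ consists of a subspace $V\subseteq\mathbb R^n$ and a tolerance $\rho>0$. Its *cost* is $\dim(V)/\rho^2$.

> **Algorithm 1: SpanOAK**
>
> **Input:** a list of requests.
>
> 1. For each request with $\ell=\dim V\ge1$, choose an $n\times\ell$ matrix $U$ with columns in $V$ that maximizes $\det(U^\top U)$ subject to $\|\pi\|_+\le\ell$. Here $\pi_i$ is the Euclidean length of row $i$ of $U$.
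> 2. Pull each arm $i$ exactly $\lceil T_0\sum\pi_i/\rho^2\rceil$ times, where the sum is over the requests.
> 3. Return the empirical means $\bar\mu,\bar A$ of these pulls, with zeros for arms not pulled.

Step 1 adapts the change of density of Lewis (1978), in the determinant form described by Cohen and Peng (2015), to a maximum of several weighted $\ell_1$ norms.

### 3.2. Complexity measure

The gap of a vertex $v$ of $\mathcal D$ is $\mathrm{OPT}-\mu^\top v$. Let $0=\Delta_1<\Delta_2\le\cdots$ be the gaps of all vertices. Let $\Delta^{(1)}\le\dots\le\Delta^{(n)}$ be the gaps of the $n$ neighbors of $x^*$. Both sequences appear in Li et al. (2023). Their measure and ours are
$$H=\max_{2\le i\le m}\frac{i}{\Delta_i^2},\qquad H^\circ=\max_{1\le i\le n}\frac{i+1}{(\Delta^{(i)})^2}.$$
Since $\Delta^{(i)}\ge\Delta_{i+1}$, we have $H^\circ\le H$. We also define
$$\lambda=\mathrm{OPT}\cdot\max\{\mathrm{OPT},b\},\qquad \sigma=\min\{1-A_jx^*:\ A_jx^*<1\},$$
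with $\sigma=1$ if every resource constraint is active.

Let $Q^*$ index the $n$ variables that vanish at $(x^*,1)$. Releasing $q\in Q^*$ leads along an edge to a neighbor $v_q$. Put
$$g_q=G(v_q,1),\qquad p_q=(v_q,1)/g_q,\qquad g_{\min}=\min_qg_q,\qquad h=\mathrm{OPT}^2H^\circ.$$

**Lemma 3.1.** *There are $R_q>0$ such that the forms $\psi_q=R_qz_q$, $q\in Q^*$, satisfy*
$$\psi_q(p_{q'})=\mathbb 1\{q=q'\},\qquad \sum_{q\in Q^*}\psi_q=G,\qquad \sum_{\text{slack }q\in Q^*}R_q=1.$$
*Moreover, $h\ge m$, at most $ha^2$ indices satisfy $g_q\le a$, and $g_{\min}=\Delta_2/\mathrm{OPT}\ge\sqrt{2/h}$.*

*Proof.* By non-degeneracy, $z_q(p_q)>0$ and the other variables of $Q^*$ vanish at $p_q$. Take $R_q=1/z_q(p_q)$. The vectors $(x^*,1)$ and $p_q$ form a basis on which $G$ and $\sum_q\psi_q$ agree. Evaluating at $o$ gives the third identity.

The bounds involving $h$ follow from its definition and $g_q\le1$. Every non-optimal vertex has a strictly better neighbor, so an improving path reaches $x^*$ through some $v_q$. Hence $\Delta^{(1)}=\Delta_2$. ∎

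### 3.3. Theoretical result

**Theorem 3.2.** *Consider a quantity in $[0,M]$ observed at each pull, whose mean vector $a$ satisfies $a^\top|y|\le\|y\|_+$ for all $y$. Let $\bar a$ be its empirical mean vector in a call containing the request $(V,\rho)$. If $0<LM\rho^2\le T_0$, then, conditionally on the history before the call,*
$$|(\bar a-a)^\top y|\le4\rho\sqrt{LM/T_0}\ \|y\|_+\qquad\text{for all }y\in V$$
*with probability at least $1-2ne^{-L}$. If $\dim V=1$, the probability is at least $1-2e^{-L}$.*

*Proof sketch.* The optimality condition for $U$ places the unit ball of $V$ inside twice the symmetric convex hull of $n$ vectors. Each of these is estimated with small variance, so a union bound over $n$ events suffices. Appendix A gives the full proof. ∎

## 4. FrameOAK Algorithm and Lower Bound

### 4.1. FrameOAK algorithm

In each phase, the algorithm splits $\mathbb R^m$ into a small subspace, which it measures again, and individual directions, whose old measurements it tries to reuse. Lemma 3.1 suggests that this is possible, because $G$ is an $\ell_1$ norm in the edge coordinates on $\mathcal C$.

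**Estimates.** An *estimate* is a list of linear forms $\hat\mu,\hat A_1,\dots,\hat A_d$ on $\mathbb R^m$. They may depend on $t$, except that the time form $\hat A_1(u)=\sum_ix_i$ is always exact. An estimate defines
$$\hat z(u)=\big(x,\ (t-\hat A_j(u))_{j\in[d]}\big),\quad \hat{\mathcal C}=\{u:\hat z(u)\ge0\},\quad \widehat{\mathrm{OPT}}=\max\{\hat\mu(x,1):(x,1)\in\hat{\mathcal C}\}.$$
Let $\widehat{\mathrm{OPT}}^{-i}$ be the same maximum with $x_i=0$ imposed.

**Frames.** For $\delta\in(0,1]$ and $s\in[n+d]$, set
$$\hat W(u)=(1+\delta)t-\frac{\hat\mu(u)}{\widehat{\mathrm{OPT}}},\qquad \hat{\mathcal B}=\{u\in\hat{\mathcal C}:\hat W(u)\le1\},\qquad \phi_s=\frac{0.99\,\hat z_s}{\max_{\hat{\mathcal B}}\hat z_s}.$$
A set $F\subseteq[n+d]$ is a *frame* if $\sum_{s\in F}\phi_s\le1$ on $\hat{\mathcal B}$.

**Parameters.** Let $r_k=2^{-k}\sqrt m$, $K=\lceil\log_2\sqrt{m\log m}\rceil$, $J=\lceil\log_2(6m)\rceil$ and $\Lambda=10^9$. Put
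$$\Gamma=J+(\Lambda+1)\sum_{k=0}^K(1+r_k^{-2})=O(\log m),\qquad T_0=\frac T{4\Gamma},\qquad B_0=\frac B{8m}.$$

**Epochs.** The algorithm keeps a number $\kappa$, which is its guess for the order of $\sqrt h$. It also keeps a *store* of vectors, each with recorded values for the reward and the consumptions. To *open an epoch* in phase $k$, it multiplies $\kappa$ by 32, sets $k_0=k$, empties the store, and saves the current estimate as the *base*.

**Plans.** To *plan* phase $k$, put $\delta=r_k/\kappa$ and find a frame $F$ for the current estimate with $|F|\ge n-r_k^2$. For each $s\in F$, choose a vector $y_s$ by the first applicable rule. In rules (ii) and (iii), $y_s$ minimizes $t$ over $\{y\in\hat{\mathcal B}:\phi_s(y)\ge0.98\}$.

- (i) If a stored vector $y$ has $\phi_s(y)\ge0.9$, take $y_s=y$ with its recorded values.
- (ii) If $t(y_s)\le\kappa/(32r_{k_0})$, give $y_s$ the values assigned to it by the base.
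- (iii) Otherwise $y_s$ is *new*. Prepare the request $\big(\mathrm{span}\,x(y_s),\ \kappa/(2t(y_s))\big)$, whose cost is at most $4t(y_s)^2/\kappa^2$.

The plan *fails* if no such frame exists, or if the new vectors of this epoch, including the planned ones, cost more than $\Lambda\sum_{l=k_0}^k(1+r_l^{-2})$ in total. Planning uses no samples.

> **Algorithm 2: FrameOAK**
>
> **Input:** $T,B,m$ and a threshold $\tau\ge0$, by default $0$.
>
> 1. Pull each arm $i$ until its own pulls have used at least $B_0$ of some resource. Let $T_i$ be the number of pulls, and set $\|y\|_+=\sum_i3B_0|y_i|/(bT_i)$.
> 2. Repeat $J$ times: call SpanOAK on $(\mathbb R^n,\sqrt m)$, then replace $\|y\|_+$ by $\max_j\bar A_j|y|+\|y\|_+/4$.
> 3. (Phase 0.) Call SpanOAK on $(\mathbb R^n,\sqrt m)$. Take the empirical means as the estimate, and set $\kappa=\sqrt m$.
> 4. For $k=1,\dots,K$:
>    - If $k=1$, open an epoch.
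>    - Plan the phase. While the plan fails, open an epoch and plan again.
>    - Let $V=\bigcap_{s\in F}\ker\phi_s$. Call SpanOAK once, on $(x(V),r_k)$ together with the prepared requests.
>    - Store each new vector with its empirical values from this call.
>    - Replace the estimate by the linear forms that agree with this call's empirical means on $V$ and take the assigned values at every $y_s$.
> 5. Output $\mathcal O=\{i:\widehat{\mathrm{OPT}}-\widehat{\mathrm{OPT}}^{-i}>\tau\}$.

Ties are broken by fixed rules. The algorithm stops at once and outputs $\emptyset$ if a step is undefined, if the matrix $(\phi_s(y_{s'}))_{s,s'\in F}$ is singular, or if $\kappa>T$.

### 4.2. Theoretical result

**Theorem 4.1.** *There is an absolute constant $c>0$ with the following property. For every instance satisfying Assumption 2.1 and every $\tau\in[0,\Delta_2/4]$, the probability that Algorithm 2 exceeds a knapsack or outputs $\mathcal O\ne\mathcal X^*$ is*
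$$O\Big(md\log m\cdot\exp\Big(-cB\min\Big\{\frac1{\lambda H^\circ\log m},\ \sigma^2+\tau^2\Big\}\Big)\Big).$$

The choice $\tau=0$ needs no knowledge of the instance. The exponent has no further dependence on $d$, on $|\mathcal X^*|$, or on the condition number of the optimal basis.

*Proof sketch.* After phase $k$, the estimation error at $u\in\mathcal C$ is at most a small multiple of $\kappa G(u)+r_kt$. The multiple does not grow with $k$, because each estimate is rebuilt directly from measurements and the base.

The main task is to bound the cost of new vectors. A trace argument shows that all but $O(1+r_k^2)$ members of any large frame correspond to true edges $p_q$. Apart from such exceptions, each edge is paid for once per epoch. Hence $\kappa$ stops growing at $O(\sqrt h)$, and the last estimate determines the support. Appendix B gives the full proof. ∎

### 4.3. Lower bound

The first bound matches the gap term for every scale of $b$ and $\mathrm{OPT}$. Like the bound of Carpentier and Locatelli (2016), whose construction it adapts, it holds for at least one member of a fixed family.

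**Theorem 4.2.** *There is an absolute constant $\beta$ with the following property. For all $m\ge3$, $b,v\in(0,1]$ and $a\in(0,1/2]$, there are $m-1$ instances with $d=2$, $\sigma\ge1/4$, $\mathrm{OPT}\in[v/2,v]$ and $\Delta_2\le av$, such that for every $T$, every algorithm satisfies*
$$\mathbb P(\mathcal O\ne\mathcal X^*)\ge\frac14\exp\Big(-\frac{\beta B}{\lambda H\log m}\Big)$$
*on at least one of them. The same inequality then holds with $H^\circ$ in place of $H$.*

For the slack term, take $m=3$, $d=2$, $b\le1/2$ and $0<|\gamma|\le1/2$. In instance $I_\gamma$, arm 1 has reward 1 and consumes a Bernoulli$(b(1-\gamma))$ amount of resource 2. Arm 2 has reward $1/2$ and consumes none of it.

**Theorem 4.3.** *Let $\gamma,\gamma'\in(0,1/2]$. Instance $I_\gamma$ has $H=8$ and $\sigma=\gamma$, and instance $I_{-\gamma'}$ has $\Delta_2\ge\gamma'/3$. Any algorithm with error probability at most $1/2$ on $I_{-\gamma'}$ has error probability at least $\frac14\exp(-8B(\gamma+\gamma')^2)$ on $I_\gamma$.*

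Both theorems are proved in Appendix C. Taking $\gamma'=12\tau$ shows that $\sigma^2+\tau^2$ has the right order for algorithms that must succeed whenever $\Delta_2\ge4\tau$.

Theorem 4.3 also rules out (1) with absolute constants. Take $b=1/2$ and $\gamma'=\gamma$. For large $T$, bound (1) would give error at most $1/2$ on $I_{-\gamma}$. The error on $I_\gamma$ would then be at least $\frac14e^{-32\gamma^2B}$. For small $\gamma$ this contradicts (1), since $H=8$ on $I_\gamma$.

## 5. Special Cases

### 5.1. Instances with small slack

**Corollary 5.1.** *With $\tau=\sqrt{\log T/(cB)}$, on every instance satisfying Assumption 2.1, Algorithm 2 has error probability*
$$O\Big(md\log m\,\Big[T\exp\Big(-\frac{cB}{12H^\circ\log m}\Big)+\frac1T\Big]\Big).$$

*Proof.* If $\tau\le\Delta_2/4$, apply Theorem 4.1. Otherwise $H^\circ\ge2/\Delta_2^2>1/(8\tau^2)$, and the first term in brackets is at least 1. ∎

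No algorithm can replace $1/T$ here by $T^{-\omega(1)}$. To see this, apply Theorem 4.3 with $b=1/2$ and with $\gamma=\gamma'$ a large constant times $\sqrt{\log T/B}$. Such a bound would force success on $I_{-\gamma}$, and hence error $T^{-O(1)}$ on $I_\gamma$, where $H^\circ\le8$.

### 5.2. Scarce resources and many near-optimal vertices

**Example 5.2 (Limited supply).** Suppose each reward is at most the consumption of one fixed resource, as in pricing. Then $\mathrm{OPT}\le b$ and $\lambda\le b^2$. The gap term of our exponent is $\Omega(B/(b^2H\log m))$.

**Example 5.3 (Independent choices).** Let $m=2^k$ with $k\ge3$, $d=k+1$, $b=1/(2k)$ and $\epsilon=m^{-1/2}$. For each $l\in[k]$, two arms with rewards $1$ and $1-\epsilon$ use one unit of resource $l+1$. The remaining non-null arms earn nothing and use one unit of resource 2.

There are $k$ adjacent gaps equal to $b\epsilon$, and the rest equal $b$, so $H^\circ=(k+1)/(b\epsilon)^2$. Choosing one arm from each pair gives $m$ vertices with gap at most $kb\epsilon$. Thus $H/H^\circ=\Omega(m/\log^3m)$.

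## 6. Related Work

### 6.1. Pure exploration problems

Without knapsacks, the exponent of order $T/(H\log m)$ is attained by Audibert et al. (2010) and Karnin et al. (2013). Carpentier and Locatelli (2016) showed that it is optimal. Yang and Tan (2022) combine optimal designs with phases of shrinking dimension in linear bandits. Balagopalan et al. (2026) convert fixed-confidence algorithms to a fixed number of pulls, at the cost of logarithmic factors.

After Li et al. (2023), the closest work is Tang et al. (2024). They identify the optimal support from Gaussian observations with no knapsack on exploration. In our notation, their bound has a prefactor of order $m^{d+1}$ and a divisor of order $d+\log m$ in the exponent. Their gaps are distances in parameter space, so their measure and ours are not directly comparable.

Li and Cheung (2024; 2026) limit the resources used in exploration, but seek the single arm with the largest mean. Carlsson et al. (2024) and Das et al. (2026) study fixed-confidence identification of a constrained policy, with known and unknown constraints respectively.

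### 6.2. Bandits with knapsacks

Badanidiyuru et al. (2013) and Agrawal and Devanur (2014) established near-optimal regret bounds for BwK. Li et al. (2021) identify the optimal arms and the inactive constraints by uniform sampling, provided the resources last. Their gap already accounts for inactive constraints. Our last step uses their deletion test and their observation that $d$ positive variables determine the basis.

## 7. Conclusion

We determined the worst-case error exponent of OAK, up to absolute constants, in terms of the gaps, the optimal value and the slack. Only the neighbors of the optimal vertex matter, the factor $b^2$ can be removed, and the slack cannot be ignored. Attaining the same guarantee in polynomial time remains open.

## A. Analysis of Algorithm 1 (Theorem 3.2)

A maximizer $U$ exists by compactness and has full column rank. Write its rows as column vectors $U_i$. We omit rows with $\pi_i=0$, since those coordinates vanish on $V$.

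Among $\ell\times\ell$ matrices $X$, the identity locally maximizes $\log\det X$ subject to
$$f_l(X):=\sum_i\omega_{li}\|X^\top U_i\|_2\le\ell\qquad\text{for all }l.$$
These functions are differentiable at $I$, and the direction $-I$ strictly decreases every active one. The Karush–Kuhn–Tucker conditions therefore give multipliers $\nu_l\ge0$, supported on active constraints, such that
$$I=\sum_i\bar\omega_i\,U_iU_i^\top/\pi_i,\qquad\bar\omega=\sum_l\nu_l\omega_l.$$
Taking traces gives $\ell=\sum_l\nu_lf_l(I)=\ell\sum_l\nu_l$. Hence $\bar\omega^\top|y|\le\|y\|_+$ for all $y$.

Define
$$S=\sum_ia_iU_iU_i^\top/\pi_i,\qquad w^{(i)}=U(I+S)^{-1}U_i/\pi_i.$$
For $y=U\theta\in V$ we have $(I+S)\theta=\sum_i(\bar\omega_i+a_i)y_iU_i/\pi_i$. Consequently,
$$y=\sum_i(\bar\omega_i+a_i)y_i\,w^{(i)},\qquad\sum_i(\bar\omega_i+a_i)|y_i|\le2\|y\|_+.\tag{3}$$

Fix $w=w^{(i)}$. The vector $U_i/\pi_i$ has length 1, and both $(I+S)^{-1}$ and $(I+S)^{-1}S(I+S)^{-1}$ have spectral norm at most 1. Thus $|w_k|\le\pi_k$ for all $k$, and $\sum_ka_kw_k^2/\pi_k\le1$.

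Arm $k$ is pulled at least $T_0\pi_k/\rho^2$ times, and each observation has variance at most $Ma_k$. Put $v=M\rho^2/T_0$. Then $(\bar a-a)^\top w$ is a sum of independent centered variables, each at most $v$ in absolute value, with total variance at most $v$. Since $Lv\le1$, Bernstein's inequality gives
$$\mathbb P\big(|(\bar a-a)^\top w|>2\sqrt{Lv}\big)\le2\exp\Big(-\frac{4Lv}{2v+4v/3}\Big)\le2e^{-L}.$$
A union bound over $i$ and (3) prove the claim. When $\ell=1$, the vectors $w^{(i)}$ agree up to sign, so one event suffices. ∎

## B. Analysis of Algorithm 2 (Theorem 4.1)

### B.1. The clean event

Let $c$ be sufficiently small, and put
$$L=cB\min\{1/(\lambda H^\circ\log m),\ \sigma^2+\tau^2\}.$$
We may assume $L\ge1$. Since $\lambda H^\circ\ge h\ge m$, this gives $T\ge B\ge h\log m/c$. We analyze the algorithm as if the knapsacks never stopped it, and show that it stays within them.

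Normalize the rows as $a_0(u)=\mu^\top x/\mathrm{OPT}$ and $a_j(u)=A_jx$ for $j\ge1$. Their observations lie in $[0,M_j]$, where $M_0=1/\mathrm{OPT}$ and $M_j=1/b$. Write $\hat a_j$ for the estimates under the same normalization, and let $\xi_j=\hat a_j-a_j$.

Set $\eta_j=12\sqrt{LM_j/T_0}$ and $\eta=\max_j\eta_j$. Since $T\min\{b,\mathrm{OPT}\}=B\,\mathrm{OPT}^2/\lambda$,
$$\eta_j^2=O\Big(\frac{L\log m}B\Big)\ \ (j\ge1),\qquad\eta^2=O\Big(\frac{L\lambda\log m}{B\,\mathrm{OPT}^2}\Big),\qquad\eta\sqrt h=O(\sqrt c).\tag{4}$$

Let $\kappa^*$ be the least number of the form $32^i\sqrt m$ that is at least $1000\sqrt h$. Then $\kappa^*\le32000\sqrt h\le T$. By (4), we can make $\eta\kappa^*$ smaller than any given absolute constant.

**Lemma B.1.** *Outside an event of probability $O(md\log m)e^{-L}$, no knapsack is exceeded, and for every request $(V,\rho)$ made in phases $0,\dots,K$, the empirical means satisfy*
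$$|(\bar a_j-a_j)^\top y|\le\eta_j\rho\|y\|\qquad(y\in V,\ 0\le j\le d).\tag{5}$$

*Proof.* Let $\alpha_i=\max_jC_{ji}\in[b,1]$. Apply the multiplicative Chernoff bounds after $\lfloor B_0/(2\alpha_i)\rfloor$ and $\lceil2B_0/\alpha_i\rceil$ pulls of arm $i$. Except with probability $m(d+1)e^{-B_0/6}\le2md\,e^{-L}$, every arm satisfies
$$B_0/(2\alpha_i)\le T_i\le3B_0/\alpha_i.$$
The weight of arm $i$ in Step 1 then lies in $[\alpha_i/b,6\alpha_i/b]$. Therefore $\|y\|\le\|y\|_+\le6m\|y\|$.

The algorithm makes at most $J+K+1$ subspace requests and at most $Km$ requests for new vectors. Each has $\rho\le8\sqrt m$, so (4) gives $LM_j\rho^2\le T_0$. Apply Theorem 3.2 to each row and each request made while $\|\cdot\|\le\|\cdot\|_+$. Except with probability $O(md\log m)e^{-L}$, all these requests have error at most $\eta_j\rho\|y\|_+/3$.

In a round of Step 2 this error is at most $\|y\|_+/4$. The updated norm therefore lies between $\|y\|$ and $\|y\|+\|y\|_+/2$. By induction, after $J$ rounds we have $\|y\|\le\|y\|_+\le3\|y\|$, and (5) follows.

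It remains to check the knapsacks. Step 1 uses at most $n(B_0+1)\le B/4$ of each resource. In phase $k$ we have $\dim V=m-|F|\le1+r_k^2$, so the planning rule keeps the total cost of all requests at most $\Gamma$. For any resource, the conditional mean consumptions after Step 1 thus sum to at most
$$bT_0\Gamma+m(J+K+1)\le3B/8.$$
Let $X$ be the running consumption after Step 1 and $Y$ the running sum of its conditional means. Since $2^x\le1+x$ on $[0,1]$, the process $2^Xe^{-Y}$ is a nonnegative supermartingale. The probability that $X\ge3B/4$ at some time with $Y\le3B/8$ is therefore at most $e^{3B/8}2^{-3B/4}\le e^{-L}$. A union bound over resources finishes the proof. ∎

The rest of the argument is deterministic on this event.

### B.2. Main lemmas

For $\delta\in(0,1]$, define a linear form and a norm on $\mathbb R^m$ by
$$W=G+\delta t,\qquad N(u)=\min\{W(u_1)+W(u_2):\ u=u_1-u_2,\ u_1,u_2\in\mathcal C\}.$$
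The norm $N$ is nondecreasing in $\delta$, and $N\le W$ on $\mathcal C$. Any seminorm bounded by $W$ on $\mathcal C$ is bounded by $N$ everywhere. In particular,
$$\sum_{q\in Q^*}|\psi_q(u)|\le N(u),\qquad\max\{|t(u)|,\|x(u)\|\}\le N(u)/\delta.\tag{6}$$

**Lemma B.2.** *There is an absolute constant $\varepsilon_0\in(0,0.001]$ with the following property. Let $\varepsilon'\le\varepsilon\le\varepsilon_0$. Suppose that on $\mathcal C$ we have $|\xi_0|\le\varepsilon W$ and $|\xi_j|\le\varepsilon'W$ for $j\ge1$.*

*(a) If $u\in\mathcal C$, then $u^+:=u+2\varepsilon W(u)\,o\in\hat{\mathcal C}$. If $u\in\hat{\mathcal C}$, then $u':=u+\zeta o\in\mathcal C$ for some $0\le\zeta\le2\varepsilon'W(u')$. Also $o\in\hat{\mathcal C}$.*

*(b) If $u=(x,1)\in\hat{\mathcal C}$, then $t(u')\le2$ and $\hat a_0(u)\le1-G(u')/2+O(\varepsilon\delta)$. Some $(x,1)\in\hat{\mathcal C}$ with $x$ supported on $\mathcal X^*$ has $\hat a_0(x,1)\ge1-O(\varepsilon\delta)$.*

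*(c) On $\mathcal C$ we have $\hat W(u^+)\le1.001W(u)$. On $\hat{\mathcal C}$ we have $N(u)\le W(u')+2\zeta\le1.001\hat W(u)$.*

*(d) Every frame $F$ satisfies $\sum_{s\in F}|\phi_s|\le1.001N$ on $\mathbb R^m$. For $s\in F$, we have $\phi_s\ge-0.001W$ on $\mathcal C$.*

*Proof.* (a) We have $o\in\mathcal C$ and $W(o)\le2$, so every estimated slack at $o$ is at least $1/2$. At $u\in\mathcal C$, every estimated slack is at least $-\varepsilon W(u)$. Hence $u^+\in\hat{\mathcal C}$.

For $u\in\hat{\mathcal C}$, take $\zeta=\max\{0,\max_{j\ge1}a_j(u)-t\}$, so that $u'\in\mathcal C$. Since $\hat a_j(u)\le t$,
$$\zeta\le\max_{j\ge1}|\xi_j(u)|\le\varepsilon'(W(u')+2\zeta).$$
This gives the bound on $\zeta$.

(b) From $W(u')\le2(1+\zeta)$ we get $\zeta\le1$. Then
$$\hat a_0(u)=1+\zeta-G(u')+\xi_0(u)\le1-G(u')+O(\varepsilon)\big(G(u')+2\delta\big).$$
For the second claim, note that $W(x^*,1)=\delta$, and rescale $(x^*,1)^+$ to have $t=1$.

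(c) By (b), $\widehat{\mathrm{OPT}}/\mathrm{OPT}=1+O(\varepsilon\delta)$. On $\mathcal C$ we have $0\le a_0\le t$, so
$$|\hat W-W|\le O(\varepsilon\delta)\,t+2\varepsilon W=O(\varepsilon)W.$$
In particular, $\hat W(o)\le3$. It follows that $\hat W(u^+)\le(1+O(\varepsilon))W(u)$. For $u\in\hat{\mathcal C}$, it follows that $\hat W(u)=\hat W(u')-\zeta\hat W(o)\ge(1-O(\varepsilon))W(u')$. This proves (c). It also shows that $\hat{\mathcal B}$ is compact and that the forms $\phi_s$ are well defined.

(d) On $\hat{\mathcal C}$, each $\phi_s$ is nonnegative and $\sum_{s\in F}\phi_s\le\hat W$. For $u\in\mathcal C$, write $u=u^+-2\varepsilon W(u)o$. This gives $\sum_{s\in F}|\phi_s(u)|\le(1+O(\varepsilon))W(u)$ and $\phi_s(u)\ge-6\varepsilon W(u)$. ∎

**Lemma B.3.** *As long as $\kappa\le\kappa^*$, every step of the algorithm is well defined, and the estimate after phase $k$ satisfies*
$$|\xi_j(u)|\le8\eta_j\big(\kappa G(u)+r_kt(u)\big)\qquad(u\in\mathcal C,\ 0\le j\le d),\tag{7}$$
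*where $\kappa$ is the value used in that phase.*

*Proof.* Phase 0 satisfies (7) by (5). Let $k\ge1$ and assume (7) for earlier phases. Since $\kappa$ never decreases, the current estimate satisfies $|\xi_j|\le16\eta_j\kappa W$ on $\mathcal C$ at scale $\delta=r_k/\kappa$. Thus Lemma B.2 applies to every plan with $\kappa\le\kappa^*$.

Each $y_s$ has $N(y_s)\le1.001$ by Lemma B.2(c). This includes stored vectors, because $\delta$ decreases over time.

We claim that the value assigned to $y_s$ in row $j$ has error at most $\eta_j\kappa$. For $y_s\in\hat{\mathcal B}$, write $y_s=y'-\zeta o$ as in Lemma B.2. Then $G(y')+\zeta\le1.001$ and $\zeta\le0.003$. Note also that $r_{k_0}\le\kappa/64$.

- Under rule (ii), the base was formed in phase $k_0-1$ with a parameter at most $\kappa/32$. Its error on $\mathcal C$ is at most $\eta_j(\kappa G/4+16r_{k_0}t)$. Applying this to $y'$ and $o$ bounds its error at $y_s$ by
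$$\eta_j\big(1.001\kappa/4+16r_{k_0}(t(y_s)+2\zeta)\big)\le\eta_j\kappa.$$
- Under rule (iii), $t(y_s)>2$, so $\|x(y_s)\|\le t(y')\le2t(y_s)$. The claim follows from (5).
- Under rule (i), the vector was measured under rule (iii) with the same $\kappa$.

The matrix $\Phi=(\phi_s(y_{s'}))$ has diagonal entries at least $0.9$ and absolute column sums at most $1.003$. Hence $\|\Phi-I\|_{1\to1}\le1/2$, and $\Phi$ is invertible. Each $u\in\mathcal C$ therefore decomposes as
$$u=u_V+\sum_{s\in F}\theta_sy_s,\qquad u_V\in V,\qquad\theta=\Phi^{-1}(\phi_s(u))_{s\in F}.$$
Here $\|\theta\|_1\le2.002W(u)$, and so $N(u_V)\le4W(u)$. By (5) and (6), the new error at $u$ is at most
$$3\eta_j\kappa W(u)+4\eta_jr_kW(u)/\delta=7\eta_j\kappa W(u).$$
This proves (7). ∎

For the next two lemmas, fix a plan with $\kappa\le\kappa^*$ and let
$$Q=\{q\in Q^*:g_q\ge1000\delta\}.$$
For $q\in Q$ we have $N(p_q)\le W(p_q)\le1.001$. For $Q'\subseteq Q$, let $P_{Q'}u=\sum_{q\in Q'}\psi_q(u)p_q$. This is a projection of rank $|Q'|$. By (6), its operator norm with respect to $N$ is at most $1.001$.

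**Lemma B.4.** *Let $F'$ be a subset of a frame, and let $w_s$, $s\in F'$, be vectors with $N(w_s)\le1.001$. For every $Q'\subseteq Q$, all but at most $3000(m-|Q'|)$ indices $s\in F'$ satisfy*
$$|\phi_s(w_s)-\phi_s(P_{Q'}w_s)|\le0.001.$$

*Proof.* On the violating indices, form the matrix with entries $\phi_s((I-P_{Q'})w_{s'})$. Change the signs of its columns so that the diagonal is positive. Its rank is at most $m-|Q'|$. By Lemma B.2(d), its absolute column sums are at most 3, so every eigenvalue has modulus at most 3. Its trace is therefore at most $3(m-|Q'|)$, while each diagonal entry exceeds $0.001$. ∎

**Lemma B.5.** *No plan with $\kappa=\kappa^*$ fails.*

*Proof.* Consider phase $k$, and put $\nu=1+r_k^2$.

*A large frame exists.* By Lemma 3.1, at most $10^6h\delta^2\le r_k^2$ indices of $Q^*$ lie outside $Q$. Thus $|Q|\ge n-r_k^2=m-\nu$.

For $q\in Q$, Lemma B.2(c) gives $\tilde p_q:=p_q^+/1.003\in\hat{\mathcal B}$. Arm variables are exact, and the weights $R_q$ of the slack variables sum to 1. Therefore
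$$R_q\hat z_q(\tilde p_q)\ge0.998/1.003\ge0.995,\qquad\sum_{q\in Q}R_q\hat z_q\le1.001N\le1.003\ \text{ on }\hat{\mathcal B}.$$
The first inequality gives $\phi_q\le0.995R_q\hat z_q$ on $\hat{\mathcal B}$. The second then shows that $Q$ is a frame.

*Most members of the chosen frame match true edges.* Let $F$ be the frame chosen by the algorithm. Apply Lemma B.4 with $Q'=Q$ and with $w_s$ a maximizer of $\phi_s$ on $\hat{\mathcal B}$. All but $3000\nu$ indices satisfy $\phi_s(P_Qw_s)\ge0.989$. Call these indices *matched*.

For a matched $s$, (6) gives an edge $q(s)\in Q$ with $|\phi_s(p_{q(s)})|\ge0.988$. The sign is positive by Lemma B.2(d). Since $\sum_{s\in F}|\phi_s(p_q)|\le1.003$ for $q\in Q$, the map $s\mapsto q(s)$ is injective. Its image $Q'$ satisfies $m-|Q'|\le3001\nu$. The same bound gives
$$|\phi_s(p_q)-\mathbb 1\{q=q(s)\}|\le0.015\qquad(s\text{ matched},\ q\in Q').$$
Apply Lemma B.4 again with this $Q'$. For any vectors $w_s$ with $N(w_s)\le1.001$, indexed by matched indices,
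$$|\phi_s(w_s)-\psi_{q(s)}(w_s)|\le0.02\quad\text{with at most }3000\cdot3001\,\nu\text{ exceptions.}\tag{8}$$

*Each edge is paid for once.* Call an edge $q$ *covered* if the store contains a vector $y$ with $\psi_q(y)\ge0.96$. We use (8) twice.

First, take the matched $s$ whose edge is covered at the start of the phase, and let $w_s$ be a covering vector. Apart from the exceptions, $\phi_s(w_s)\ge0.94$, so rule (i) applies to $s$.

Second, take the matched $s$ for which $y_s$ is new, and let $w_s=y_s$. Apart from the exceptions, $\psi_{q(s)}(y_s)\ge0.96$.

Hence all but $2\cdot10^7\nu$ of the new vectors are *regular*, meaning that $s$ is matched and $y_s$ covers the previously uncovered edge $q(s)$. Within an epoch, distinct regular vectors correspond to distinct edges.

*The cost is within the allowance.* By (6), any new vector costs at most $5/r_k^2$. The irregular ones of phase $k$ therefore cost at most $10^8(1+r_k^{-2})$ in total.

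For a regular vector with edge $q=q(s)$, we have $\phi_s(\tilde p_q)\ge0.988/1.003\ge0.98$. The minimality of $y_s$ gives $t(y_s)\le t(\tilde p_q)\le2/g_q$, so its cost is at most $16/(\kappa g_q)^2$. Since rule (ii) did not apply, $g_q<64r_{k_0}/\kappa$.

The edges of all regular vectors of phases $k_0,\dots,k$ thus have
$$g_q\in[64r_k/\kappa,\ 64r_{k_0}/\kappa).$$
Split this range into $k-k_0$ intervals of the form $[a,2a)$. By Lemma 3.1, each contains at most $4ha^2$ edges, which together cost at most $64h/\kappa^2\le1$. The epoch's total is therefore at most $(10^8+1)\sum_{l=k_0}^k(1+r_l^{-2})$, and the plan does not fail. ∎

### B.3. Proof of Theorem 4.1

By Lemmas B.3 and B.5, all phases finish with $\kappa\le\kappa^*$, and (7) holds for $k=K$. Apply Lemma B.2 with $\delta=r_K/\kappa$, $\varepsilon=8\eta\kappa$ and $\varepsilon'=8\eta_1\kappa$. Since $r_K^2\le1/\log m$, (4) and Lemma 3.1 give
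$$\varepsilon\delta=O(\sqrt c)\,g_{\min},\qquad\mathrm{OPT}\cdot\varepsilon\delta=O(\sqrt{L/B}),\qquad\varepsilon'\delta=O(\sqrt{L/B}).\tag{9}$$

Take any $u=(x,1)\in\hat{\mathcal C}$. The point $u'\in\mathcal C$ is a nonnegative combination of the points $(v,1)$, where $v$ ranges over the vertices of $\mathcal D$. The weights sum to $t(u')\ge1$, and every vertex other than $x^*$ has $G(v,1)\ge g_{\min}$. Hence, coordinatewise,
$$z(u')\ge\big(1-G(u')/g_{\min}\big)\,z(x^*,1).\tag{10}$$

*Optimal arms are output.* If $i\in\mathcal X^*$ and $x_i=0$, then (10) forces $G(u')\ge g_{\min}$. Lemma B.2(b) and (9) give
$$\widehat{\mathrm{OPT}}-\widehat{\mathrm{OPT}}^{-i}\ge\mathrm{OPT}\big(g_{\min}/2-O(\varepsilon\delta)\big)>\Delta_2/4\ge\tau.$$

*Other arms are not output when $\tau\ge\sigma$.* In this case $L\le2cB\tau^2$. For $i\notin\mathcal X^*$, Lemma B.2(b) and (9) give
$$\widehat{\mathrm{OPT}}-\widehat{\mathrm{OPT}}^{-i}=O(\sqrt{L/B})\le\tau.$$

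*Other arms are not output when $\tau<\sigma$.* Now $L\le2cB\sigma^2$. Let $\hat x$ be an optimal vertex of the estimated program, and put $u=(\hat x,1)$. Lemma B.2(b) gives $G(u')=O(\varepsilon\delta)\le g_{\min}/2$ and $W(u')=O(\delta)$.

By (10), $\hat x_i>0$ for every $i\in\mathcal X^*$. For every inactive resource $j$, the estimated slack at $u$ is at least
$$\sigma/2-\zeta-|\xi_j(u)|\ge\sigma/2-O(\varepsilon'\delta)>0.$$
So all $d$ variables outside $Q^*$ are positive at $u$. A vertex has at least $n$ tight inequalities, so the variables that vanish at $u$ are exactly those of $Q^*$. This identifies the active constraints. It also gives $\hat x_i=0$, and hence $\widehat{\mathrm{OPT}}^{-i}=\widehat{\mathrm{OPT}}$, for every $i\notin\mathcal X^*$.

Thus $\mathcal O=\mathcal X^*$ on the event of Lemma B.1. ∎

## C. Analysis of Lower Bounds (Theorems 4.2 and 4.3)

We use Lemma 1 of Kaufmann et al. (2016). Suppose two instances differ only in arm $i$, whose observation laws have divergence $D_i$. Let $T_i$ be the total number of pulls of that arm. Then every event $E$ determined by the run satisfies
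$$\mathrm{kl}(\mathbb P(E),\mathbb P'(E))\le\mathbb E[T_i]\,D_i.$$
Since $\mathrm{kl}(p,q)\ge p\log(1/q)-\log2$, it follows that
$$\mathbb P(E)\ge\tfrac12\quad\Longrightarrow\quad\mathbb P'(E)\ge\tfrac14\exp(-2\,\mathbb E[T_i]D_i).\tag{11}$$
We also use $\mathrm{kl}(p,q)\le(p-q)^2/(q(1-q))$.

### C.1. Proof of Theorem 4.2

For $\theta\in[1/2,3/2]^n$, define an instance as follows.

- If $v\le8b$, arm $i$ has a Bernoulli$(v\theta_i/2)$ reward and does not use resource 2.
- If $v>8b$, arm $i$ has deterministic reward $v$ and uses a Bernoulli$(2b/\theta_i)$ amount of resource 2.

In both cases $\mathcal D$ is a simplex. Its vertices are the origin and one vertex of value $v\theta_i/2$ for each arm $i$. When the largest $\theta_i$ is unique, Assumption 2.1 holds and $\sigma\ge1/4$. Changing $\theta_i$ to $\theta_i'$ gives
$$D_i=O\big(\min\{b,v\}(\theta_i-\theta_i')^2\big).$$

Let $e_k=a(k-1)/n$. Instance 1 has $\theta_k=1-e_k$ for all $k$. For $2\le i\le n$, instance $i$ changes only $\theta_i$, to $1+e_i$. Instance $i$ has $\mathcal X^*=\{i\}$, $\mathrm{OPT}\in[v/2,v]$ and $\Delta_2\le av$.

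For $i\ge2$ and $2\le k\le m$, the gaps of instance $i$ satisfy
$$\Delta_k\ge\frac v2(e_i+e_{k-1})=\frac{va(i+k-3)}{2n}\ge\frac{va\sqrt{ik}}{4n}.$$
Its complexity is therefore $H_i\le16n^2/(v^2a^2i)$.

If the error probability on instance 1 exceeds $1/2$, we are done. Otherwise, since $\sum_i\mathbb E_1[T_i]\le T$, some $i\ge2$ satisfies
$$\mathbb E_1[T_i]\le\frac{T}{i\sum_{l=2}^n1/l}=O\Big(\frac T{i\log m}\Big).$$
For this $i$,
$$\mathbb E_1[T_i]D_i=O\Big(\frac{T\min\{b,v\}\,a^2i}{n^2\log m}\Big)=O\Big(\frac{T\min\{b,v\}}{v^2H_i\log m}\Big)=O\Big(\frac B{\lambda H_i\log m}\Big).$$
Apply (11) to $E=\{\mathcal O=\{1\}\}$. ∎

### C.2. Proof of Theorem 4.3

In $I_\gamma$ with $\gamma>0$, the constraint $(1-\gamma)x_1\le1$ is redundant. The vertices have values $1$, $1/2$ and $0$. Hence $\mathcal X^*=\{1\}$, $H=8$ and $\sigma=\gamma$.

In $I_{-\gamma'}$, both resource constraints are active at $x^*=(1,\gamma')/(1+\gamma')$. Hence $\mathcal X^*=\{1,2\}$ and $\Delta_2=\gamma'/(2+2\gamma')\ge\gamma'/3$.

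Both instances satisfy Assumption 2.1. They differ only in arm 1, with
$$D_1=\mathrm{kl}\big(b(1+\gamma'),\,b(1-\gamma)\big)\le4b(\gamma+\gamma')^2.$$
Apply (11) with $\mathbb P$ the law under $I_{-\gamma'}$, with $E=\{\mathcal O=\{1,2\}\}$, and with $T_1\le T$. ∎
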